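\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\biboptions{numbers,sort&compress}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{Exact relaxation thresholds and sharp rates for the stochastic
column-block gradient descent method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
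The stochastic column-block gradient descent method solves $f(x)=0$ using $q$ of
the $n$ Jacobian columns per step. Its known convergence theorem needs a
relaxation parameter $\delta$ of the order of an inverse condition number $s$.
For convex $\|f\|^2$ on a bounded domain, we find in closed form the exact
threshold $\delta_*$ below which the method converges. It is at least $q/n$,
whatever the conditioning and with no Lipschitz condition on the gradient, and
below it the convergence is linear whenever the Jacobian has full column rank.
For $q<n$, the worst-case error after $k$ steps is $\Theta(1/k)$ if $\delta<2s$,
$\Theta(1/\ln k)$ if $2s<\delta<\delta_*$, and $\Theta(1)$ if $\delta>\delta_*$.
One coin flip per step gives the rate $O(1/k)$, in terms of the initial distance,
for all $\delta<\delta_*$. No rule for choosing the blocks can go beyond
$\delta_*$.
\end{abstract}
\begin{keyword}
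Nonlinear equations, Column-block method, Relaxation parameter, Worst-case rate.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $f:\R^n\to\R^m$ be continuously differentiable, and suppose that the system
\begin{equation}\label{eq:sys}
f(x)=0
\end{equation}
has a solution $x_*$ in a given set $\D$. Its solutions in $\D$ are then those of
the least-squares problem
\begin{equation}\label{eq:ls}
\min_{x\in\D}\ g(x),\qquad g(x)=\tfrac12\|f(x)\|^2 .
\end{equation}
Hao \cite{Hao21} applied gradient descent to \eqref{eq:ls} with the step that
minimizes the linearized residual. Stochastic block methods for \eqref{eq:sys}
were developed in \cite{Bao25}. Jiang, Bao, Xing and Li \cite{Jiang25} combined
the two ideas in the stochastic column-block gradient descent (SCBGD) method,
which computes Hao's step on $q$ random columns and multiplies it by
$\delta\in(0,2)$. A Bregman version appears in \cite{Bao26}.

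The main theorem of \cite{Jiang25} assumes that $g$ is convex with a bounded level
set, that $\nabla g$ has block Lipschitz constant $L_{\max}$, and that the nonzero
singular values of the Jacobian lie in $[\smin,\smax]$. For
$\delta<\min\{2,4\smin^2/L_{\max}\}$ it states the rate $O(\binom nq/k)$, and a
linear rate under strong convexity. Its proof has a spurious factor $2$ in the
first-order term of the descent inequality, and it is valid only for
$\delta<2\smin^2/L_{\max}$. In that range every step decreases $g$, and the usual
analysis of coordinate descent \cite{Nesterov12,Richtarik16} replaces $\binom nq$
by $n/q$. The range shrinks to zero as the conditioning worsens.

For larger $\delta$ the method is not monotone. Its step size is also correlated
with the block, so its mean direction is not the negative gradient. The same
difficulty appears in the closest recent work, by Omiya, Poirion and Takeda
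\cite{Omiya26}. They prove $O(1/k)$ and linear rates for random-subspace steps
with a monotone line search, and for Polyak steps with Haar or Gaussian sketches.
They point out that their distance inequality fails for coordinate sketches. For
$m=1$, the SCBGD step is exactly a Polyak step on a coordinate sketch.

We determine the behavior of the method beyond the monotone range. Let $L$ be the
Lipschitz constant of $\nabla g$, put $p=q/n$ and $s=\smin^2/L$, and define
\begin{equation}\label{eq:dstar}
\delta_*=\delta_*(p,s)=
\begin{cases}
2p+2(1-p)s, & p\le \frac{s}{1+s},\\[2pt]
\bigl(\sqrt p+\sqrt{(1-p)s}\,\bigr)^2, & \frac{s}{1+s}\le p\le\frac1{1+s},\\[2pt]
1+s, & p\ge\frac1{1+s}.
\end{cases}
\end{equation}
Our results are the following.
\begin{itemize}
\item When kept in a bounded domain, SCBGD converges for every $\delta<\delta_*$.
We always have $\delta_*\ge q/n$, even if $L=\infty$ or $\smin=0$. If $\smin>0$,
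the convergence is linear without strong convexity.
\item If each step is accepted with probability proportional to the curvature it
has just computed, then explicit $O(1/k)$ and linear bounds hold for all
$\delta<\delta_*$. They involve $\|x_0-x_*\|$ and need no bounded set.
\item The threshold $\delta_*$ is exact. Without the acceptance test, and for
$q<n$, the worst-case rate is $\Theta(1/\ln k)$ on $(2s,\delta_*)$. The $O(1/k)$
bound stated in \cite{Jiang25} is false for every $\delta>2\smin^2/L_{\max}$ when
$q<n$.
\end{itemize}

The main new ingredients are a sharp upper bound on the mean gain of a block step
(Lemma \ref{lem:gain}) and the matching examples. Several tools are borrowed.
Using the distance to a solution as a potential goes back to Polyak
\cite{Polyak69}, and Scherzer \cite{Scherzer96} used it for this step with $q=n$.
The acceptance test is rejection sampling, as in \cite{Needell16}. For $q=1$ it
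gives the column-norm probabilities of Leventhal and Lewis \cite{Leventhal10}.
The bias caused by sample-dependent steps is known for stochastic Polyak steps
\cite{Orvieto22}. Lemma \ref{lem:real} uses the twisting device of Nash
\cite{Nash54}.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\nabla f(x)$ is the
Jacobian, and $P_\D$ is the projection onto $\D$. A block $\xi$ is one of the
$\tau=\binom nq$ subsets of $\{1,\dots,n\}$ of size $q$, and $\E_\xi$ is the
average over all blocks. The matrix $\nabla f_{:,\xi}$ consists of the columns in
$\xi$, and $v_\xi$ is the vector $v$ with its entries outside $\xi$ set to zero.
We write $x^{(i)}$ for the $i$th entry of $x$ and $t_+=\max\{t,0\}$.

Section \ref{sec2} describes the method and proves the convergence theorem.
Section \ref{sec3} gives the examples that show its sharpness, and Section
\ref{sec4} concludes.

\section{The column-block method and its convergence}\label{sec2}

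We begin with the step of \cite{Jiang25}. At a point $x$, let $J=\nabla f(x)$ and
$v=\nabla g(x)=J^Tf(x)$. For a block $\xi$ put
\[
\rho_\xi=\frac{\|Jv_\xi\|^2}{\|v_\xi\|^2},\qquad
d_\xi=\frac{v_\xi}{\rho_\xi},\qquad
T_\xi(x)=P_\D(x-\delta d_\xi).
\]
If $v_\xi=0$ we set $\rho_\xi=0$ and $d_\xi=0$. Otherwise $\rho_\xi>0$, because
$f(x)^TJv_\xi=\|v_\xi\|^2$. In both cases
\begin{equation}\label{eq:id}
\rho_\xi d_\xi=v_\xi,\qquad
\|Jd_\xi\|^2=\rho_\xi\|d_\xi\|^2=v^Td_\xi .
\end{equation}

Rule U in Algorithm \ref{alg} is the SCBGD method. The projection acts only when
the iteration of \cite{Jiang25} would leave its domain. Rule W takes the same step
but may reject it, and needs no further evaluation of $f$ or $\nabla f$.

\begin{algorithm}[ht]
\caption{SCBGD with the uniform rule (U) or the weighted rule (W)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in\D$, block size $q$, relaxation $\delta\in(0,2)$
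\For{$k=0,1,2,\dots$}
\State Draw a block $\xi_k$ uniformly and independently of the past
\State Rule U: set $x_{k+1}=T_{\xi_k}(x_k)$
\State Rule W: set $x_{k+1}=T_{\xi_k}(x_k)$ with probability
$\rho_{\xi_k}(x_k)/\smax^2$, and $x_{k+1}=x_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{asm}\label{asm}
The function $g$ is convex on $\R^n$, $g(x_0)>0=g(x_*)$, and the following hold.

i) The set $\D$ is closed and convex, and it contains
$\Omega=\{x:g(x)\le g(x_0)\}$. Its diameter $D$ may be infinite.

ii) There are $\smin\ge0$ and $\smax<\infty$ such that
$\nabla f(x)^T\nabla f(x)\succeq\smin^2I$ and $\|\nabla f_{:,\xi}(x)\|\le\smax$
for all $x\in\D$ and all blocks $\xi$.

iii) The gradient $\nabla g$ is Lipschitz on $\R^n$ with constant
$L\in(0,\infty]$. The value $L=\infty$ imposes no condition and gives $s=0$.
\end{asm}

Let $L_{\max}\le L$ be a block Lipschitz constant of $\nabla g$ on $\R^n$. The
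block descent lemma \cite{Beck13} states that
\begin{equation}\label{eq:desc}
g(x+y_\xi)\le g(x)+\nabla g(x)^Ty_\xi+\tfrac12L_{\max}\|y_\xi\|^2 .
\end{equation}
Since $x+y=\E_\xi(x+y_\xi/p)$, convexity and \eqref{eq:desc} show that one may
take $L\le L_{\max}/p$. Also $s\le1$, because the derivative of $\nabla g$ at
$x_*$ is $\nabla f(x_*)^T\nabla f(x_*)$. If $\smin>0$, then $x_*$ is an isolated
zero. By convexity it is the only zero, and $R=\max_{x\in\Omega}\|x-x_*\|$ is
finite.

The lower bound in \cite{Jiang25} concerns only the nonzero singular values, but
this is no more general. Such a bound makes the rank constant, so the solution set
is a manifold without boundary. There it is also compact and convex. Hence it is a
point, and the rank is $n$.

\begin{lem}\label{lem:gain}
Let $J^TJ\succeq\smin^2I$ and $v=J^Tf\ne0$. Then
\[
\E_\xi[v^Td_\xi]\le
\frac{p\|v\|^2}{(1-p)\smin^2+p\max\{\smin^2,\|v\|^2/\|f\|^2\}} .
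\]
\end{lem}
\begin{proof}
Let $\bar d=\E_\xi d_\xi$ and $C=v^T\bar d>0$. Each entry of $d_\xi$ is nonzero
with probability at most $p$, so the Cauchy--Schwarz inequality gives
$\|\bar d\|^2\le p\,\E_\xi\|d_\xi\|^2$. By \eqref{eq:id},
\[
C=\E_\xi\|Jd_\xi\|^2=\|J\bar d\|^2+\E_\xi\|J(d_\xi-\bar d)\|^2
\ge\|J\bar d\|^2+\frac{1-p}{p}\,\smin^2\|\bar d\|^2 .
\]
From $C=v^T\bar d=f^TJ\bar d$ we get $\|\bar d\|\ge C/\|v\|$ and
$\|J\bar d\|\ge C\max\{\smin/\|v\|,1/\|f\|\}$. Substituting these bounds and
solving for $C$ proves the claim.
\end{proof}

\begin{lem}\label{lem:min}
The number \eqref{eq:dstar} satisfies
\begin{equation}\label{eq:var}
\delta_*=\inf_{0<b\le1}\ \frac2b
\Bigl[(1-p)s+p\max\Bigl\{s,\frac b{2-b}\Bigr\}\Bigr]\ge\max\{p,2s\}.
\end{equation}
If $s>0$, the infimum is attained at a point with $b/(2-b)\ge s$.
\end{lem}
\begin{proof}
The function in \eqref{eq:var} is at least $2s/b$ and at least $2p/(2-b)$, which
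gives the inequality. For $s=0$ its infimum is $p$. Let $s>0$ and $b_0=2s/(1+s)$.
On $(0,b_0]$ the function equals $2s/b$ and decreases. On $[b_0,1]$ it equals the
convex function $2(1-p)s/b+2p/(2-b)$, whose derivative has the sign of
$b/(2-b)-\sqrt{(1-p)s/p}$. As $b$ runs through $[b_0,1]$, the ratio $b/(2-b)$ runs
through $[s,1]$. So the minimum is at $b=1$, at the stationary point, or at $b_0$,
and these are the three cases of \eqref{eq:dstar}.
\end{proof}

The next lemma removes the correlation between the block and the step size by
giving each block the weight $\rho_\xi$.

\begin{lem}\label{lem:drift}
Let Assumption \ref{asm} hold, let $0<\delta<\delta_*$, and put
\[
\alpha=\frac{2p\delta}{\smax^2}\Bigl(1-\frac{\delta}{\delta_*}\Bigr).
\]
For $x\in\D$ and $e=x-x_*$,
\begin{equation}\label{eq:drift}
\E_\xi\bigl[\rho_\xi\bigl(\|T_\xi(x)-x_*\|^2-\|e\|^2\bigr)\bigr]
\le-\alpha\smax^2\,v^Te .
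\end{equation}
In particular, at least one block, which we call good at $x$, satisfies
\begin{equation}\label{eq:good}
\|T_\xi(x)-x_*\|^2\le\|e\|^2-\alpha\,v^Te\le\|e\|^2-\alpha g(x).
\end{equation}
\end{lem}
\begin{proof}
Convexity gives $v^Te\ge g(x)$, and we may assume $v\ne0$. We first show that
\begin{equation}\label{eq:key}
\E_\xi[v^Td_\xi]\le\frac{2p}{\delta_*}\,v^Te .
\end{equation}
If $L=\infty$, then $\delta_*=p$, and Lemma \ref{lem:gain} bounds the left side by
$\|f(x)\|^2\le2v^Te$. If $L<\infty$, we use two standard inequalities for convex
functions with $L$-Lipschitz gradient \cite[Theorem 2.1.5]{Nesterov04}:
\[
v^Te\ge\frac{\|v\|^2}{L},\qquad v^Te\ge g(x)+\frac{\|v\|^2}{2L}.
\]
The first says that $b=\|v\|^2/(Lv^Te)$ lies in $(0,1]$. The second says that
$\|v\|^2/\|f(x)\|^2\ge Lb/(2-b)$. By \eqref{eq:var}, the denominator in Lemma
\ref{lem:gain} is at least $Lb\delta_*/2$, and \eqref{eq:key} follows.

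The projection does not increase the distance to $x_*$. Hence \eqref{eq:id} gives
\[
\rho_\xi\bigl(\|T_\xi(x)-x_*\|^2-\|e\|^2\bigr)
\le-2\delta\,v_\xi^Te+\delta^2\,v^Td_\xi .
\]
Averaging and using \eqref{eq:key} proves \eqref{eq:drift}. For some block the
left side is at most its average. Since $\rho_\xi\le\smax^2$, that block satisfies
\eqref{eq:good}.
\end{proof}

Part (a) of the theorem is the corrected form of the result in \cite{Jiang25}, and
its proof is standard. Parts (b)--(d) are the new statements.

\begin{thm}\label{th1}
Let Assumption \ref{asm} hold, and let $\{x_k\}$ be produced by Algorithm
\ref{alg}.

(a) Use rule U with $\delta<2\smin^2/L_{\max}$, and put
$\alpha_0=\frac{p\delta}{\smax^2}\bigl(1-\frac{\delta L_{\max}}{2\smin^2}\bigr)$.
Then the projection never acts and $\E g(x_k)\le R^2/(\alpha_0k)$. If $g$ is
$\gamma$-strongly convex, then $\E g(x_k)\le(1-2\gamma\alpha_0)^kg(x_0)$.

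(b) Use rule U with $q<n$, $\delta<\delta_*$ and $D<\infty$. Then, for $k\ge2$,
\[
\E\min_{j\le k}g(x_j)\le\frac{4D^2\ln\tau}{\alpha\ln k}.
\]

(c) Use rule U and let $\smin>0$. Suppose that $\delta<2\smin^2/L_{\max}$, or that
$\delta<\delta_*$ and $D<\infty$. Then $\E g(x_k)$ tends to zero geometrically,
with constants that depend on the problem, and almost surely
\[
\limsup_{k\to\infty}g(x_k)^{1/k}\le
\lambda_*:=1-\delta(2-\delta)\frac{q\,\smin^2}{n\,\smax^2}.
\]

(d) Use rule W, or rule U if $q=n$, with $\delta<\delta_*$. Then
\[
\frac1k\sum_{j=0}^{k-1}\E g(x_j)\le\frac{\|x_0-x_*\|^2}{\alpha k}
=\frac{n\,\smax^2\|x_0-x_*\|^2}{2q\,\delta(1-\delta/\delta_*)\,k}.
\]
If $g$ is $\gamma$-strongly convex, then
$\E\|x_k-x_*\|^2\le(1-\alpha\gamma)^k\|x_0-x_*\|^2$.
\end{thm}

\begin{proof}
(a) If $v_\xi\ne0$, then $\smin^2\le\rho_\xi\le\smax^2$, and \eqref{eq:desc} gives
\[
g(x-\delta d_\xi)\le
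g(x)-\frac{\delta}{\rho_\xi}\Bigl(1-\frac{\delta L_{\max}}{2\rho_\xi}\Bigr)\|v_\xi\|^2
\le g(x)-\frac{\alpha_0}{p}\|v_\xi\|^2 .
\]
So the iterates stay in $\Omega$, and
$\E_\xi g(T_\xi(x))\le g(x)-\alpha_0\|v\|^2$. Convexity gives $\|v\|\ge g(x)/R$.
By Jensen's inequality, $u_k=\E g(x_k)$ satisfies
$u_{k+1}\le u_k-\alpha_0u_k^2/R^2$. Thus $1/u_k$ grows by at least $\alpha_0/R^2$
per step. Under strong convexity, use $\|v\|^2\ge2\gamma g(x)$ instead.

(b) By \eqref{eq:good}, $\alpha g(x)\le\|x-x_*\|^2\le D^2$ on $\D$. Suppose that
$N$ consecutive blocks are good. Summing \eqref{eq:good} shows that the values of
$\alpha g$ at the $N+1$ points involved add up to at most $D^2$. So one of these
points has $g\le D^2/(\alpha(N+1))$.

Take $N=\lfloor\ln k/(2\ln\tau)\rfloor$. If $N=0$, the claim follows from
$\alpha g\le D^2$. Otherwise the first $k$ steps contain
$\lfloor k/N\rfloor\ge\tau^N\lfloor2^N/N\rfloor$ disjoint windows of length $N$.
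Given the past, all blocks of a window are good with probability at least
$\tau^{-N}$. The probability that this happens in no window is at most
$\exp(-\lfloor2^N/N\rfloor)\le1/(N+1)$. Therefore
$\E\min_{j\le k}g(x_j)\le2D^2/(\alpha(N+1))$, which implies the claim.

(c) We start with a local estimate. The point $x_*$ is interior to $\D$, and
$\|d_\xi\|\le\|f(x)\|/\smin$ by \eqref{eq:id}. Hence the projection does not act
near $x_*$. As $x\to x_*$, continuity of $\nabla f$ and \eqref{eq:id} give
\[
\|f(T_\xi(x))\|^2=\|f(x)-\delta Jd_\xi\|^2+o(g(x))
=\|f(x)\|^2-\delta(2-\delta)\,v^Td_\xi+o(g(x)).
\]
Moreover $\E_\xi[v^Td_\xi]\ge p\|v\|^2/\smax^2$, and $f(x)=Je+o(\|e\|)$ implies
$\|v\|\ge(\smin-o(1))\|f(x)\|$. The sublevel sets of $g$ shrink to $x_*$. So for
each $\lambda\in(\lambda_*,1)$ there is $\varepsilon>0$ such that
\begin{equation}\label{eq:local}
\E_\xi g(T_\xi(x))\le\lambda g(x)\qquad\text{whenever }g(x)\le\varepsilon .
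\end{equation}

Let $X=\Omega$ in the first case of (c), and $X=\D$ in the second. This set is
compact and invariant. There is $N$ such that, from every $x\in X$, some sequence
of $j(x)\le N$ blocks leads to a point with $g\le\varepsilon/2$. In the first case
this holds because some block lowers $g$ by at least $\alpha_0g^2/R^2$. In the
second it follows from \eqref{eq:good}.

Write $\E^x$ and $\mathbf P^x$ for the iteration started at $x\in X$. Put
$\psi_k=\sup_{x\in X}\E^xg(x_k)$ and $\psi=\limsup_k\psi_k$. Let $S$ be the first
time at which $g>\varepsilon$. By \eqref{eq:local}, the process
$\lambda^{-k}g(x_k)$ stopped at $S$ is a nonnegative supermartingale, so
\[
\lambda^{-k}\E^x[g(x_k);S>k]
+\varepsilon\sum_{j=0}^k\lambda^{-j}\mathbf P^x(S=j)\le g(x).
\]
Together with the Markov property this yields
\[
\E^xg(x_k)\le\theta_kg(x),\qquad
\theta_k=\max\Bigl\{\lambda^k,\
\varepsilon^{-1}\max_{0\le j\le k}\lambda^j\psi_{k-j}\Bigr\}.
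\]
The sequence $\psi_k$ is bounded, so $\limsup_k\theta_k\le\psi/\varepsilon$.
Conditioning on the first $j=j(x)$ blocks gives
\[
\E^xg(x_k)\le(1-\tau^{-j})\psi_{k-j}+\tau^{-j}\theta_{k-j}\,\varepsilon/2 .
\]
Hence $\psi\le(1-\tau^{-N}/2)\psi$, that is, $\psi=0$. Therefore
$\theta_K\le1/2$ for some $K$, and $\E g(x_{k+K})\le\frac12\E g(x_k)$ for all $k$.

It follows that $g(x_k)\to0$ almost surely. Start the stopped supermartingale
above at each fixed time $k_0$. Almost surely all of these processes are bounded,
and one of them is never stopped. Thus $g(x_k)=O(\lambda^k)$ almost surely. Now
let $\lambda$ decrease to $\lambda_*$ along a sequence.

(d) Under rule W, the conditional mean of $\|x_{k+1}-x_*\|^2-\|x_k-x_*\|^2$ is the
left side of \eqref{eq:drift} divided by $\smax^2$. Under rule U with $q=n$, the
only block is good. In both cases
\[
\E\|x_{k+1}-x_*\|^2\le\E\|x_k-x_*\|^2
-\alpha\,\E\bigl[\nabla g(x_k)^T(x_k-x_*)\bigr].
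\]
The inner product is at least $g(x_k)$, and summation gives the first bound. Under
strong convexity it is at least $\gamma\|x_k-x_*\|^2$, which gives the second.
\end{proof}

\begin{rem}
The best value of $\alpha_0$ is $p\smin^2/(2\smax^2L_{\max})$, and the best value
of $\alpha$ is $p\delta_*/(2\smax^2)$. Their ratio $\alpha/\alpha_0$ is at least
$pL_{\max}/\smin^2$, which is unbounded as the conditioning worsens.

Part (c) also applies to the iteration without projection. On the event that its
iterates stay in a given large ball, they agree with the iterates projected onto
that ball. So for $\smin>0$ and $\delta<\delta_*$, almost every bounded trajectory
converges linearly.
\end{rem}

\begin{rem}
If $D<\infty$, rule W does not need $\smax$. Accept the step with probability
$\rho_{\xi_k}(x_k)/\Lambda_k$, where $\Lambda_k=\max_{j\le k}\rho_{\xi_j}(x_j)$
and $0/0=0$. As in \cite{Orvieto22}, summation by parts handles the monotone
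weights. With \eqref{eq:drift} it gives
\[
\alpha\smax^2\sum_{j<k}\E g(x_j)\le
\E\sum_{j<k}\Lambda_j\bigl(\|x_j-x_*\|^2-\|x_{j+1}-x_*\|^2\bigr)\le\smax^2D^2 .
\]
So the first bound of (d) holds with $D$ in place of $\|x_0-x_*\|$. With
$\delta=q/(2n)$, this method uses none of $\smin$, $\smax$, $L$ and $L_{\max}$.
\end{rem}

\begin{cor}\label{cor}
In Assumption \ref{asm}, replace convexity and iii) by the condition
$\nabla g(x)^T(x-x_*)\ge\beta g(x)$ on $\D$, where $0<\beta\le2$. Let
$\delta<\beta p$. Then (b), the second case of (c) and the first bound of (d) hold
with
\[
\delta_*=\beta p,\qquad \alpha=2\delta(\beta p-\delta)/\smax^2 ,
\]
where (d) is read as the bound $\|x_0-x_*\|^2/(\alpha k)$. In particular, one may
take $\beta=2(1-\eta)$ under the tangential cone condition
$\|f(x)-\nabla f(x)(x-x_*)\|\le\eta\|f(x)\|$, for any $\eta<1$.
\end{cor}
\begin{proof}
Lemma \ref{lem:gain} gives $\E_\xi[v^Td_\xi]\le2g(x)\le2v^Te/\beta$, which is
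\eqref{eq:key}. So \eqref{eq:drift} and \eqref{eq:good} hold with the new $\alpha$
and with $g(x)$ in place of $v^Te$. The only other use of convexity was to show
that the sublevel sets shrink to $x_*$ when $\smin>0$. This remains true because
$g$ is nondecreasing along rays from $x_*$ in $\D$. Finally, the cone condition
gives $v^Te=f(x)^TJe\ge(1-\eta)\|f(x)\|^2$.
\end{proof}

\section{Worst-case examples}\label{sec3}

This section shows that the thresholds and the orders in Theorem \ref{th1} are
exact. Fix $n$, $q$, $\delta\in(0,2)$, $\smax$ and $0<\smin^2<L<\infty$. Let
\[
\mathcal E_k=\sup\ D^{-2}\,\E\min_{j\le k}g(x_j),
\]
where the supremum is over all $m$, $f$, $x_0$ and bounded $\D$ that satisfy
Assumption \ref{asm}.

\begin{thm}\label{th2}
Let $\smax$ be sufficiently large in terms of the other constants. For rule U with
$q<n$, as $k\to\infty$,
\[
\mathcal E_k=
\begin{cases}
\Theta(1/k), & 0<\delta<2s,\\
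\Theta(1/\ln k), & 2s<\delta<\delta_*,\\
\Theta(1), & \delta_*<\delta<2 .
\end{cases}
\]
For rule W, and for rule U with $q=n$, we have $\mathcal E_k=\Theta(1/k)$ if
$\delta<\delta_*$. If $\delta>\delta_*$, there is a system on which
$g(x_k)=g(x_0)$ for all $k$, however the blocks are chosen or rejected.
\end{thm}

The upper bounds follow from Theorem \ref{th1} and from $g\le LD^2/2$ on $\D$.
Examples \ref{ex1}--\ref{ex3} prove the lower bounds. Multiplying $f$ by a constant
does not change $d_\xi$, so we take $L=1$ and $\smin^2=s\in(0,1)$. We write
$M(x)=\nabla f(x)^T\nabla f(x)$. The Huber function $H_\nu(t)$ equals $t^2/2$ for
$|t|\le\nu$ and $\nu|t|-\nu^2/2$ otherwise. The following lemma lets us prescribe
$g$ exactly and $M$ approximately.

\begin{lem}\label{lem:real}
Let $A\in\R^{n\times n}$ satisfy $sI\prec A^TA\preceq I$. Let $g$ be convex with
$1$-Lipschitz gradient, and let $2g(x)\le\|Ax\|^2$, with equality near $0$. Let
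$\mu_1,\dots,\mu_n:\R^n\to[s,2]$ be $C^1$ with bounded gradients. For every
$\varepsilon>0$ there is $f\in C^1(\R^n,\R^{3n})$ with $\frac12\|f\|^2=g$ and
$sI\preceq M\preceq5I$, such that
\[
\|M(x)-\diag(\mu_i(x))\|\le
\frac{\|\nabla g(x)\|^2}{2g(x)}+\frac{2g(x)}{\|Ax\|^2}+\varepsilon
\qquad\text{for }\|x\|\ge1 .
\]
\end{lem}
\begin{proof}
Choose $t\in(0,1]$ with $2g(x)=\|Ax\|^2$ for $\|x\|\le t$. Let
$\chi:\R^n\to[0,1]$ be smooth, equal to $0$ for $\|x\|\le t/2$ and to $1$ for
$\|x\|\ge t$. Put $a_i=\chi\sqrt{\mu_i}$ and $u=Ax/\|Ax\|$. For large $N$ define
\[
r_N=\Bigl(2g-N^{-2}\sum_ia_i^2\Bigr)^{1/2},\qquad
f=\Bigl(r_Nu,\ \bigl(N^{-1}a_i\cos Nx^{(i)},\,N^{-1}a_i\sin Nx^{(i)}\bigr)_{i=1}^n\Bigr).
\]
For $\|x\|\le t/2$ this is $(Ax,0)$. Elsewhere $g$ is bounded away from zero.
Hence $f$ is $C^1$ and $\frac12\|f\|^2=g$. For $x\neq0$,
\[
M=\nabla r_N\nabla r_N^T+r_N^2\nabla u^T\nabla u+\diag(a_i^2)
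+N^{-2}\sum_i\nabla a_i\nabla a_i^T ,
\]
and all four terms are positive semidefinite.

We have $\|\nabla g\|^2\le2g$ and $\|\nabla u\|\le1/\|Ax\|$. As $N\to\infty$, the
last term tends uniformly to zero, and the sum of the first two tends uniformly to
$M_0=\nabla g\nabla g^T/(2g)+2g\,\nabla u^T\nabla u$. Its norm is at most
$\|\nabla g\|^2/(2g)+2g/\|Ax\|^2\le2$. This gives both upper bounds for large $N$.
For $\|x\|\le t$ we have $M_0=A^TA\succ sI$, and for $\|x\|\ge t$ we have
$\diag(a_i^2)\succeq sI$. This gives the lower bound.
\end{proof}

\begin{exm}[The rate $1/k$]\label{ex1}
Apply Lemma \ref{lem:real} with $A=I$, $\mu_i=1$ and $g(x)=H_\nu(\|x\|)$, where
$\nu=s/(4k)$. Let $\D$ be the closed unit ball and $\|x_0\|=1$. Every step has
length at most $\delta\nu/s\le1/(2k)$. So $\|x_j\|\ge1/2$ and
$g(x_j)\ge\nu/4=s/(16k)$ for all $j\le k$, under either rule.
\end{exm}

\begin{exm}[Logarithmic rate for rule U when $q<n$ and $\delta>2s$]\label{ex2}
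In this example the iterates oscillate across a valley, and the unequal step sizes
on its two sides push them away from the solution.

Fix $\ell\in(2s/\delta,1)$, and let $0<h\le\zeta$ with $\zeta$ small. Until
$\zeta$ is fixed, all implied constants depend only on $n,q,s,\delta,\ell$. Put
$\nu=\zeta h$, $B=\zeta^{-3}/h$, $w=x^{(1)}-hx^{(2)}$, and
\[
g(x)=\ell\Bigl(\tfrac12w^2+H_\nu(x^{(2)})+\tfrac12\sum_{i\ge3}(x^{(i)})^2\Bigr),
\qquad Ax=\sqrt\ell\,(w,x^{(2)},\dots,x^{(n)}).
\]
Choose $\mu_1$ and $\mu_2$ as functions of $w$ such that, for
$\bigl||w|-1\bigr|\le\zeta$,
\[
\mu_1=\frac{\delta\ell|w|}{|w|+1},\qquad
\mu_2=\begin{cases}1,&w>0,\\2,&w<0,\end{cases}
\]
and let the other $\mu_i$ equal $1$. Since $s<\delta\ell/2<\ell<1$, the hypotheses
of Lemma \ref{lem:real} can be met for small $\zeta$. Let $f$ be the resulting map
for $\varepsilon=\zeta^2$.

Let $\D=[-B,B]^n$. Start at the point with $w=1$, $x^{(2)}=3B/4$ and $x^{(i)}=0$
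for $i\ge3$. On its level set, $|x^{(2)}|\le3B/4+1/(2\nu)\le B$, while $w$ and the
$x^{(i)}$ with $i\ge3$ are $O(1/\zeta)$. Hence $\Omega\subset\D$.

Consider the set
\[
V=\bigl\{x:\ \bigl||w|-1\bigr|\le\zeta,\quad x^{(2)}\ge B/2,\quad
x^{(i)}=0\ \text{for }i\ge3\bigr\}.
\]
On $V$ we have
\[
\nabla g=\ell\,(w,-h(w-\zeta),0,\dots,0)^T,\qquad
g\ge\frac{\ell}{4\zeta^{2}},\qquad M=\diag(\mu_i)+O(\zeta^2).
\]
Let $z=\operatorname{sign}w$. A step from $V$ keeps $x^{(i)}=0$ for $i\ge3$.
Before projection it acts as follows.
\begin{itemize}
\item If $1\in\xi$, then $\rho_\xi=\mu_1+O(\zeta^2)$, and $w$ becomes
$-z+O(\zeta^2)$. If also $2\in\xi$, then $x^{(2)}$ changes by $h(2z+O(\zeta))$.
\item If $1\notin\xi$ and $2\in\xi$, then $\rho_\xi=\mu_2+O(\zeta^2)$. The entry
$x^{(2)}$ changes by $h\bigl(\delta\ell(1+3z)/4+O(\zeta)\bigr)$, and $w$ changes
by $O(h^2)$.
\item If $1,2\notin\xi$, nothing changes.
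\end{itemize}
The projection can only cut $x^{(2)}$ off at $B$, which does not affect the
estimates for $w$.

Before projection, the mean change of $x^{(2)}/h$ is $c_0+c_1z+O(\zeta)$ for a
constant $c_1$ and
\[
c_0=\frac{\delta\ell}{4}\,\mathbf P(2\in\xi,\ 1\notin\xi)>0 .
\]
Here we use $q<n$. The mean change of $z$ is $-2pz$. Therefore
$Y=x^{(2)}/h+c_1z/(2p)$ has, before projection, increments of size $O(1)$ and mean
$c_0+O(\zeta)$. Fix $\zeta$ so small that this mean is at least $c_0/2$, and that
every step with $1\in\xi$ ends with $\bigl||w|-1\bigr|\le\zeta/2$. There is then
$\kappa>0$, independent of $h$, such that these increments satisfy
$\E_\xi e^{-\kappa\Delta Y}\le1$.

We now bound the probability of leaving $V$ within $k$ steps. To violate the
condition on $w$, the iteration needs at least $c/h^2$ consecutive blocks without
the index $1$, where $c>0$ does not depend on $h$. This has probability at most
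$k(1-p)^{c/h^2}$.

For the condition on $x^{(2)}$, let $Z_j=e^{-\kappa(Y_j-Y_0)}$, stopped on leaving
$V$, and let $h$ be small. A step that is cut off at $B$ ends with $Z\le1$. Hence
$\E Z_{j+1}\le\E Z_j+1$ and $\E Z_k\le k+1$. An exit with $x^{(2)}<B/2$ ends with
$Z\ge e^{\kappa B/(8h)}$. By Markov's inequality its probability is at most
$(k+1)\exp(-\kappa/(8\zeta^3h^2))$.

For $k\ge2$ take $h^{-2}=C\ln k$ with $C$ large. Both probabilities are then at
most $1/4$. So $\E\min_{j\le k}g(x_j)\ge\ell/(8\zeta^2)$, whereas
$D^2=4nB^2=O(\ln k)$. This proves $\mathcal E_k\ge c'/\ln k$ for some $c'>0$.

The argument is also valid without projection, and we may take $L_{\max}=1$. Since
$R^2=O(\ln k)$, it disproves the $O(1/k)$ bound of \cite{Jiang25} for
$\delta>2\smin^2/L_{\max}$.
\end{exm}

\begin{exm}[No convergence when $\delta>\delta_*$]\label{ex3}
Let $a\in(0,1]$ be the minimizer from Lemma \ref{lem:min}, so that
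\[
\frac a{2-a}\ge s,\qquad \frac{\delta_*a}{2}=(1-p)s+\frac{pa}{2-a}.
\]
Put $G(t)=H_a(t)+\frac12(t-1)_+^2$ and $r=\sqrt{2G}$ for $t\ge0$. The function
$g(x)=G(\|x\|)$ is convex with $1$-Lipschitz gradient. We have $r(t)=t$ on
$[0,a]$, and
\[
r(1)^2=a(2-a)>s,\qquad r'(1)^2=\frac{a}{2-a}.
\]
Moreover $r(t)^2>st^2$ for all $t>0$. Indeed, $r(t)/t$ is nonincreasing on
$(0,1]$, and for $t\ge1$ the derivative of $r^2-st^2$ is
$2(a-s)+2(1-s)(t-1)\ge0$.

Because $\delta>\delta_*$, we can choose $\lambda_1\in(s,r(1)^2)$ and
$\lambda_2>a/(2-a)$ with
\begin{equation}\label{eq:flip}
(1-p)\lambda_1+p\lambda_2=\frac{\delta a}{2}.
\end{equation}
Define $\phi_1\in(0,\pi/2)$ by $r(1)^2\cos^2\phi_1=\lambda_1$. Let
$\phi:[0,\infty)\to[0,\phi_1]$ be $C^1$ with $\phi(1)=\phi_1$, so that
$\phi'(1)=0$. We take it supported in an interval around $1$ so short that
$r(t)^2\cos^2\phi_1\ge st^2$ there. Let $\chi:[0,\infty)\to[0,1]$ be continuous,
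equal to $0$ on $[0,a/2]$ and to $1$ on $[a,\infty)$. Define $\omega$ by
$\omega(0)=0$ and $\omega'=\chi\sqrt{(\lambda_2-r'^2)_+}\,/r$. With $t=\|x\|$, set
\[
f(x)=r(t)\Bigl(\cos\phi(t)\,\frac xt,\ \sin\phi(t)\Bigr)\otimes
\bigl(\cos\omega(t),\ \sin\omega(t)\bigr)\in\R^{2n+2}.
\]
This map is linear near $0$ and $C^1$ everywhere, and $\frac12\|f\|^2=g$. The
eigenvalues of $M(x)$ are
\[
\frac{r^2\cos^2\phi}{t^2}\quad\text{on }x^\perp,\qquad
r'^2+r^2(\phi'^2+\omega'^2)\quad\text{along }x .
\]
Both are bounded above and are at least $s$. At $t=1$ they equal $\lambda_1$ and
$\lambda_2$.

Let $\D$ be the closed unit ball and let $x\in\{\pm n^{-1/2}\}^n$. Then $v=ax$,
and for every block the squared cosine of the angle between $v_\xi$ and $x$ is $p$.
By \eqref{eq:flip}, $\rho_\xi=\delta a/2$, and so $x-\delta d_\xi=x-2x_\xi$. Every
step only flips the signs of the entries in $\xi$. Hence $g(x_k)=G(1)>0$ for all
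$k$. When $p\le s/(1+s)$ we have $a=1$, and the failure occurs even for
$g(x)=\frac12\|x\|^2$. This completes the proof of Theorem \ref{th2}.
\end{exm}

\section{Conclusion}\label{sec4}

The SCBGD method has two relaxation thresholds. For $q<n$, uniform sampling has the
worst-case rate $1/k$ below $2\smin^2/L$ and the rate $1/\ln k$ from there up to
$\delta_*\ge q/n$. Weighted acceptance gives $1/k$ up to $\delta_*$, and above
$\delta_*$ no choice of blocks guarantees convergence. Formula \eqref{eq:dstar}
also bears on the choice of block size raised in \cite{Jiang25}. For $0<s\le1/3$,
the unrelaxed step $\delta=1$ lies below $\delta_*$ exactly when$q/n>\bigl((1-s)/(1+s)\bigr)^2$.

These results concern the SCBGD step. They do not improve the complexity of
accelerated coordinate methods \cite{Hanzely19}, which need a Lipschitz gradient
and its constants. We have not determined the worst-case rate at the two critical
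values of $\delta$, and our examples are overdetermined systems. If only
$L_{\max}$ is prescribed, the first threshold is still exact, but we have only
placed the second between $\delta_*(p,p\smin^2/L_{\max})$ and
$\delta_*(p,\smin^2/L_{\max})$.

\end{document}
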